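# Optimal Frugality of Vertex Cover Auctions Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal frugality ratio of a set system measures how much the best truthful procurement auction must overpay, relative to an equilibrium of a first-price auction. Chen, Elkind, Gravin and Petrov showed that for vertex covers of locally sparse graphs this ratio is the largest eigenvalue of the graph. They asked how far their spectral approach extends.

We prove that on general $n$-vertex graphs the optimal ratio, which never exceeds $n-1$, is PSPACE-hard to approximate within an additive error of $n^{1-\varepsilon}$, for every fixed $\varepsilon>0$. This holds for the buyer-optimal and the buyer-pessimal benchmark, and for deterministic and randomized mechanisms. Hence, unless the polynomial hierarchy equals PSPACE, the ratio is not the largest eigenvalue of any nonnegative symmetric matrix of at most exponential size whose entries can be computed within that hierarchy.

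For mechanisms that are truthful in expectation, we show that the approximation problem is PSPACE-complete. We also obtain a deterministic polynomial-space mechanism that is within a factor $2+\varepsilon$ of optimal on every graph. Finally, with no complexity assumption, we exhibit graphs on which VCG with any fixed scaling of the bids is a polynomial factor away from optimal.

## 1 Introduction

Suppose that a buyer wants to monitor every link of a network by renting equipment at its nodes. Each node belongs to a different seller, who alone knows his cost. The buyer must choose a vertex cover and decide how much to pay for it. This is an instance of *hiring a team*: the buyer needs one set of agents from a given family of feasible sets, and runs an auction to select it.

If the auction is to be truthful, the winners must in general be paid more than their costs. Karlin, Kempe and Tamir [13] proposed to compare the total payment with the cheapest equilibrium $\nu$ of a first-price auction. Elkind, Goldberg and Goldberg [7] added the most expensive equilibrium $\mu$ as a second benchmark. The worst-case ratio of payment to benchmark is the *frugality ratio* of the mechanism. The basic problem of the area is to find, for a given set system, the smallest possible ratio and a mechanism that attains it.

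Chen, Elkind, Gravin and Petrov [5] and Kempe, Salek and Moore [14] independently proposed a spectral answer. One records in a matrix which pairs of agents cannot both be rejected, divides the bids by the entries of its leading eigenvector, and runs VCG. Vertex cover is the central case, since both papers handle other set systems by pruning them to vertex cover systems.

For a graph with largest eigenvalue $\alpha$, the mechanism of [5] has ratio at most $\alpha$. It is optimal among measurable mechanisms if the neighborhood of every vertex contains an isolated vertex, as in triangle-free graphs. The paper leaves general graphs open, and closes by asking for the limits of the approach. One would expect general graphs to need only a better matrix, perhaps one that is NP-hard to write down. We show that no such matrix exists unless the polynomial hierarchy (PH) collapses.

### 1.1 Our Results

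A graph has four optimal frugality ratios: the benchmark is $\nu$ or $\mu$, and mechanisms are deterministic or truthful in expectation.

**PSPACE-hardness.** For every fixed $\varepsilon>0$, it is PSPACE-hard to tell whether all four ratios are at most a given number $T$, or all four are at least $T+n^{1-\varepsilon}$ (Theorem 4.1). Unless $\mathrm{PH}=\mathrm{PSPACE}$, this has two consequences (Corollary 4.3):

- No eigenvalue formula with entries computable in PH is accurate to within $n^{1-\varepsilon}$, even if its nonnegative symmetric matrix is exponentially large.
- No deterministic polynomial-time mechanism comes within an additive $n^{1-\varepsilon}$ of the optimal ratio, even with oracles for minimum-cost vertex cover and for the benchmarks.

NP-hardness would give neither conclusion. Note that the gap is additive; we do not claim PSPACE-hardness of constant-factor approximation.

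The main step is a simulation theorem (Theorem 3.1). From any satisfiable CNF formula we build a graph whose optimal ratios are, up to scaling and a small error, the maximum density of a set of satisfying assignments in the Boolean cube. We then encode the interactive proof for PSPACE in this density.

**Unconditional limits.** Both halves of the spectral method can lose a factor $n^{\Omega(1)}$ (Theorem 5.1). On some graphs, VCG loses this factor under every bid-independent scaling. On others, so does every lower bound that examines the payments on at most $2^{n^{\delta}}$ cost vectors and their multiples, for a constant $\delta>0$. The lower bounds of [5, 14] examine the multiples of $n$ vectors.

**A matching upper bound.** The two randomized ratios can be approximated to any inverse-polynomial accuracy in polynomial space, so approximating them is PSPACE-complete. The same argument gives, for either benchmark, a deterministic polynomial-space mechanism within a factor $2+\varepsilon$ of optimal on every graph (Theorem 6.1).

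### 1.2 Related Work

Frugality was studied for paths in [3, 8] and for general set systems in [21, 13]. The benchmarks themselves are NP-hard to compute [7, 14].

The work closest to ours is [5, 14]. The mechanism of [14] divides row $v$ of the adjacency matrix by $\mu(\mathbf 1_v)$, and is stated there to be constant-competitive on all graphs. Its analysis uses the inequality $\mu(\mathbf c)\ge\sum_v c(v)\mu(\mathbf 1_v)$, which fails on a single edge with both costs equal to 1. Hajiaghayi, Khani and Seddighin [10] reported an error in the analysis and recovered the guarantee for a new benchmark. Our results concern the original benchmarks, for which Theorem 5.1 shows that no choice of scaling restores it.

We borrow several ideas. The pairwise argument in Lemma 3.2 is that of [8, 13]. Orientations of the cube appear in learning theory [11], and related hat puzzles are used to derandomize auctions in [1]. Connectivity of the solution graph of a CNF formula is PSPACE-complete [9]. For density we need instead the interactive proof of Shamir and Shen [18, 19], including the property called unambiguity in [17]. Linear programs for optimal competitive ratios appear in [6]. We solve ours in polynomial space as Ito [12] did for no-signaling games, with the parallel algorithm of Young [22].

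## 2 Preliminaries

Let $G=(V,E)$ be a graph with $n$ vertices, none of them isolated. Each vertex $v$ is an agent with a private cost $c(v)\ge0$, and $c(U)=\sum_{v\in U}c(v)$. A mechanism selects a vertex cover, pays each winner at least his bid, and pays the losers nothing. It is *truthful* if bidding one's cost always maximizes one's utility. For randomized mechanisms this refers to expected utility. We write $p_{\mathcal M}(\mathbf c)$ for the (expected) total payment of a truthful mechanism $\mathcal M$.

A deterministic mechanism is truthful if it offers each agent a price that does not depend on his bid, and hires exactly those whose bids do not exceed their offers. More generally, in a truthful mechanism the probability $x(z)$ that an agent wins with bid $z$ is non-increasing in $z$. Conversely, a non-increasing $x$ with bounded support is made truthful by the expected payment [2]
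$$z\,x(z)+\int_z^\infty x(u)\,du. \tag{1}$$

**Definition 2.1 (Benchmarks [13, 7]).** Let $S$ be a cheapest vertex cover. Consider bids $b(v)\ge c(v)$, $v\in S$, such that $b(S\setminus S')\le c(S'\setminus S)$ for every cover $S'$, and such that for every $v\in S$ equality holds for some cover $S'\not\ni v$. Then $\nu(\mathbf c)$ is the minimum and $\mu(\mathbf c)$ is the maximum of $b(S)$ over these bids.

It is convenient to pass to complements. Let $W$ be the largest cost of an independent set. Call $\mathbf b\ge\mathbf c$ an *equilibrium* if every independent set has $\mathbf b$-weight at most $W$, and every vertex lies in an independent set of $\mathbf b$-weight exactly $W$. An equilibrium agrees with $\mathbf c$ on every independent set of cost $W$. Thus $\nu(\mathbf c)$ and $\mu(\mathbf c)$ are the smallest and the largest value of $b(V)-W$ over all equilibria.

**Definition 2.2 (Frugality ratio).** For $\beta\in\{\nu,\mu\}$, the *$\beta$-frugality ratio* of $\mathcal M$ is the least $\phi$ such that $p_{\mathcal M}(\mathbf c)\le\phi\,\beta(\mathbf c)$ for all $\mathbf c$. Its infimum over deterministic truthful mechanisms is $\phi_\beta(G)$, and its infimum over randomized ones is $\tilde\phi_\beta(G)$.

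Of these four ratios, $\tilde\phi_\mu$ is the smallest and $\phi_\nu$ is the largest. The following facts are proved in Appendix A; part 2 is due to [7].

**Lemma 2.3.** *Let $\mathbf b$ be an equilibrium for $\mathbf c$, and let $\beta\in\{\nu,\mu\}$.*

1. *The bid $b(v)$ equals $W$ minus the largest $\mathbf b$-weight of an independent set of non-neighbors of $v$ (other than $v$).*
2. *We have $b(V)\ge2W$. Hence $b(V)-W\ge b(V)/2\ge W\ge\max_v c(v)$.*
3. *For all $\mathbf c'$ we have $|\beta(\mathbf c)-\beta(\mathbf c')|\le2n^2\|\mathbf c-\mathbf c'\|_1$.*
4. *For rational $\mathbf c$, the value $\beta(\mathbf c)$ is computable in polynomial space.*

By part 2, rejecting only the highest bidder gives ratio at most $n-1$.

## 3 Simulating Formulas by Vertex Cover Systems

A *weighted formula* is a satisfiable CNF formula $F$ on $h$ variables, together with positive integers $a_1,\dots,a_h$ written in unary. We assume that no clause mentions a variable twice, and we put $A=\sum_i a_i$.

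An edge of the cube $\{0,1\}^h$ in direction $i$ has weight $a_i$. Let $a(Z)$ be the total weight of the edges with both ends in $Z$, and define
$$\operatorname{dens}(F)=\max\Big\{\frac{a(Z)}{|Z|}\ :\ Z\text{ is a nonempty set of solutions of }F\Big\}.$$
Clearly $\operatorname{dens}(F)\le A$.

**Theorem 3.1.** *Given a weighted formula $F$ and an integer $t\ge4$, one can compute integers $B\le k$, polynomial in $|F|$ and $t$, with the following property. For every integer $R\ge8k^2$ one can construct, in time polynomial in $|F|$, $t$ and $R$, a graph $G$ with $R^2\le n\le kR^2$ vertices such that, with $\Lambda=R^2/B$,*
$$\Lambda\,\big(t\operatorname{dens}(F)-A\big)\ \le\ \tilde\phi_\mu(G)\ \le\ \phi_\nu(G)\ \le\ \Lambda\,\big(t\operatorname{dens}(F)+28A\big).$$

The idea is as follows. Each variable becomes a complete bipartite graph, and a cost vector encodes an assignment by making one side of each of these graphs costly. For two assignments that differ in one variable, truthfulness forces a large payment on at least one of them. A mechanism therefore has to charge each edge of the cube to one of its ends. Large cliques make the benchmark huge unless the costs essentially encode a solution, so only the charges on solutions matter.

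### 3.1 The Graph

Take $t$ copies of $F$ on disjoint sets of variables, called *blocks*. Let $F^t$ be their conjunction. It has $m=th$ variables, of total weight $tA$. Put $L=R^2$. The graph has five kinds of vertices.

- **Sides.** Variable $i$ has two independent sets $D_i^0$ and $D_i^1$, each of size $a_iL$, with all edges between them. Sides of different variables are not adjacent.

- **Probes.** For each variable $i$ there is a probe $q_i$, adjacent to $D_i^0\cup D_i^1$. For each clause $C$ of $F^t$ there is a probe $q_C$, adjacent to $D_i^\sigma$ for every literal "$x_i=\sigma$" of $C$. The *scope* $I(q)$ of a probe is the set of variables whose sides it touches. The probes form a clique.

- **Links.** For each pair $\{q,q'\}$ of distinct probes there is a link $s=s_{qq'}$, with scope $I(s)=I(q)\cup I(q')$. It is adjacent to both sides of every variable in its scope, to all other links, and to all probes except $q$ and $q'$.

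- **Test cliques.** A *test* is one of the following pairs $(K,I)$:
$$(\emptyset,\emptyset),\qquad(\{q_i\},\{i\})\ \text{ for each }i,\qquad(\{s_{qq'},q\},I(s_{qq'}))\ \text{ for each ordered pair }q\ne q'.$$
Its *allowed set* consists of $K$ and the sides of all variables outside $I$. Each test has a clique of $L$ vertices, adjacent to exactly the vertices of $G$ outside its allowed set.

- **Ballast.** This is a clique of $B$ vertices, adjacent to everything except the sides of the variables $2,\dots,m$.

Probes and links are called *controls*, and $\kappa$ is their number. We set
$$B=t(\kappa+1)m,\qquad k=2tA+(\text{number of tests})+\kappa+B.$$
Then $L\le n\le kL$. The assumption $R\ge8k^2$ gives
$$4kR+32k^3\le R^2/k\le\Lambda. \tag{2}$$

The controls in an independent set form one of the sets $\emptyset$, $\{q\}$, $\{s\}$ or $\{s_{qq'},q\}$. An independent set that contains a vertex of the test $(K,I)$ has all its other vertices in the allowed set. One that contains a ballast vertex has all its other vertices in sides. Since the scope of a probe lies in one block, we obtain:

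$(\ast)$ *The vertices of an independent set that do not belong to sides have, taken together, neighbors in the sides of at most two blocks.*

### 3.2 Lower Bound on Payments

Let $x$ be a solution of $F^t$. A *canonical* cost vector for $x$ is obtained by choosing one vertex, the *token*, in each side $D_i^{x_i}$. Tokens and probes cost 1, a link $s$ costs $|I(s)|-1$, and all other vertices cost 0.

**Lemma 3.2.** *Every canonical vector has $\mu(\mathbf c)\le B(1+1/t)$. Every randomized truthful mechanism pays at least $Lt\operatorname{dens}(F)$ on some canonical vector.*

*Proof.* The tokens form an independent set of cost $m$. A probe is adjacent to at least one token, because $x$ is a solution. A link $s$ is adjacent to $|I(s)|$ tokens. Hence $W=m$.

The allowed set of every test contains an independent set of cost $m$, so test vertices bid 0 in every equilibrium. A ballast vertex, or a whole side, is independent together with $m-1$ tokens, so it bids at most 1 in total. A control bids at most $m$. Therefore
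$$\mu(\mathbf c)\le B+2m+\kappa m-m=B(1+1/t).$$

For the second claim, let $P_i(x)$ be the expected payment to the side $D_i^{1-x_i}$ when the tokens for $x$ are chosen uniformly and independently. Let $x$ and $x'$ be solutions that differ only in variable $i$. Fix the other tokens, and take $u\in D_i^{x_i}$ and $v\in D_i^{x'_i}$.

When $u$ and $v$ both bid 1, their winning probabilities sum to at least 1. If $u$ is the token, then $v$ has cost 0 and can reach this bid vector by bidding 1. By truthfulness, his expected payment is at least his winning probability there. The same holds with $u$ and $v$ exchanged. Summing over the $(a_iL)^2$ pairs and dividing by $a_iL$, we get
$$P_i(x)+P_i(x')\ge a_iL.$$

Let $Z$ attain $\operatorname{dens}(F)$. The edges inside $Z^t$ have total weight $t\operatorname{dens}(F)\,|Z^t|$. Summing the last inequality over these edges shows that some $x\in Z^t$ has $\sum_iP_i(x)\ge Lt\operatorname{dens}(F)$. ∎

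### 3.3 The Structure of Cheap Equilibria

Now let $\mathbf c\ne0$ be arbitrary. Put $\tau=W/m$ and $N_i=\max\{c(D_i^0),c(D_i^1)\}$. Let $x(\mathbf c)\in\{0,1\}^m$ name the costlier side of each variable, with ties resolved to 0.

Fix an equilibrium $\mathbf b$ that attains $\nu(\mathbf c)$. We call $\mathbf c$ *regular* if every test vertex bids at most $e=\tau/(4t)$.

**Lemma 3.3.** *If $\mathbf c$ is regular, then $N_i\le(1+1/t)\tau$ for all $i$, and $\nu(\mathbf c)\ge(1-1/t)^2B\tau$. Moreover, all but at most two blocks are* good, *meaning that $x(\mathbf c)$ satisfies $F$ on the block and $N_i\ge(1-1/t)\tau$ for all its variables.*

*Proof.* Let $M_i=\max\{b(D_i^0),b(D_i^1)\}$ and $M=\sum_iM_i$. By Lemma 2.3(1), every test $(K,I)$ satisfies
$$W-e\ \le\ b(K)+M-\sum_{i\in I}M_i\ \le\ W.$$
The three kinds of tests give, in turn,
$$W-e\le M\le W,\qquad|b(q_i)-M_i|\le e,\qquad|b(q)-b(q')|\le e.$$
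So $|b(q)-M_i|\le2e$ for every probe $q$ and every $i$. Averaging over $i$ gives $|b(q)-\tau|\le3e$, and hence $|M_i-\tau|\le4e=\tau/t$. As $N_i\le M_i$, the first claim follows.

Each ballast vertex bids $W-(M-M_1)\ge(1-1/t)\tau$, and every cover contains at least $B-1\ge(1-1/t)B$ of them. This gives the bound on $\nu(\mathbf c)$.

Next, consider a clause $C$. Form an independent set from $q_C$, the side $D_i^{1-\sigma}$ for each literal "$x_i=\sigma$" of $C$, and a $\mathbf b$-heaviest side of every other variable. Its weight is at most $W\le M+e$. Hence
$$\sum_{(x_i=\sigma)\in C}\big(M_i-b(D_i^{1-\sigma})\big)\ \ge\ b(q_C)-e\ \ge\ \tau-4e\ >\ 0.$$
So some literal of $C$ has $b(D_i^\sigma)>b(D_i^{1-\sigma})$. Thus every assignment that names a $\mathbf b$-heaviest side of each variable of a block satisfies $F$ on that block.

It remains to pass from $\mathbf b$ to $\mathbf c$. Let $J$ be an independent set of cost $W$. Then $\mathbf b=\mathbf c$ on $J$, and $J$ has maximum $\mathbf b$-weight. Let $i$ be a variable outside the two blocks given by $(\ast)$. The part of $J$ in $D_i^0\cup D_i^1$ can be exchanged for either side, so it has weight $M_i$. Hence $N_i=M_i$. Since $\mathbf c\le\mathbf b$, a costliest side of $i$ is also $\mathbf b$-heaviest. All blocks other than these two are therefore good. ∎

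### 3.4 The Mechanism

An *orientation* charges every edge of the cube $\{0,1\}^m$ to one of its ends. The *load* $\ell(x)$ is the total weight charged to $x$. We associate a mechanism with every orientation.

Given bids $\mathbf c$ and a variable $i$, consider the edge in direction $i$ at $x(\mathbf c)$. Let $\sigma$ be the $i$-th coordinate of its *uncharged* end. We call $P_i=D_i^\sigma$ the *preferred* side, and write $P_i'$ for the other side. Define the *cap*
$$\theta_i=(1+3/t)\max_{j\ne i}N_j.$$
Neither $P_i$ nor $\theta_i$ depends on the bids in $D_i^0\cup D_i^1$.

Let $\bar c_{-v}$ be the highest bid of a vertex other than $v$, and let $\zeta_{-v}$ be the highest bid of a test vertex other than $v$. Using brackets for indicators, set
$$\pi(v)=\begin{cases}\max\big\{\theta_i-c(P_i\setminus\{v\}),\ c(P_i')\,[c(P_i')>\theta_i]\big\}&v\in P_i,\\ c(P_i)\,[c(P_i)>\theta_i]&v\in P_i',\\ R\,\bar c_{-v}&v\text{ is a control or in the ballast},\\ 0&v\text{ is a test vertex}.\end{cases}$$
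The mechanism offers $v$ the price $\max\{\pi(v),\ \bar c_{-v}/R,\ R\zeta_{-v}\}$, and hires everyone whose bid does not exceed his offer.

**Lemma 3.4.** *This mechanism is truthful and always selects a vertex cover. It pays at most $\Lambda\big(\ell(x(\mathbf c))+25A\big)\nu(\mathbf c)$ if $\mathbf c$ is regular, and at most $\Lambda\nu(\mathbf c)$ otherwise.*

*Proof.* No offer depends on the bid of its recipient, so the mechanism is truthful.

*Feasibility.* If a test vertex $z$ loses, then $c(v)<Rc(z)\le R\zeta_{-v}$ for every $v\neq z$, and all other vertices win. If a control or ballast vertex $w$ loses, then $c(v)<c(w)/R\le\bar c_{-v}/R$ for every $v\ne w$, with the same conclusion. The remaining edges join $P_i$ to $P_i'$, and there are three cases:

- If $c(P_i)\le\theta_i$, all of $P_i$ wins.
- If $c(P_i)>\theta_i$ and $c(P_i')\le c(P_i)$, all of $P_i'$ wins.
- If $c(P_i')>c(P_i)>\theta_i$, all of $P_i$ wins.

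*Payments.* All offers vanish if $\mathbf c=0$, so let $\mathbf c\neq0$ and write $\nu=\nu(\mathbf c)$. By Lemma 2.3(1), the $L$ vertices of a test clique have equal bids in $\mathbf b$. By Lemma 2.3(2),
$$\nu\ge W\qquad\text{and}\qquad\nu\ge L\,b(z)/2\ \text{ for every test vertex }z. \tag{3}$$
Since $n\le kL$, the terms $\bar c_{-v}/R$ sum to at most $kR\nu$, and the terms $R\zeta_{-v}$ sum to at most $2kR\nu$. The values of $\pi$ on the controls and the ballast sum to at most $kR\nu$. So the payment is at most $4kR\nu+\Pi$, where $\Pi$ is the sum of $\pi$ over the sides.

Suppose that $\mathbf c$ is not regular. Then (3) gives $\nu\ge LW/(8tm)$. The sides have $2tAL$ vertices, each with $\pi(v)\le2W$. Hence $\Pi\le32t^2Am\,\nu\le32k^3\nu$, and (2) finishes this case.

Suppose that $\mathbf c$ is regular. At least two blocks are good, so Lemma 3.3 gives
$$N_i\le(1+1/t)\tau\le\theta_i\le(1+5/t)\tau\qquad\text{for all }i.$$
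Both indicators vanish, and variable $i$ contributes exactly
$$a_iL\big(\theta_i-c(P_i)\big)+c(P_i)$$
to $\Pi$. We always have $\theta_i-c(P_i)\le\tau+6\tau/t$. If $i$ lies in a good block and its edge is not charged to $x(\mathbf c)$, then $c(P_i)=N_i$, and so $\theta_i-c(P_i)\le6\tau/t$. Writing $\ell=\ell(x(\mathbf c))$, we get
$$\Pi\le L\tau(\ell+2A+6A)+2m\tau\le L\tau(\ell+10A).$$
For $t\ge4$ we have $(1-1/t)^{-2}\le1+4/t$. Using Lemma 3.3 and $\ell\le tA$,
$$\Pi/\nu\le\Lambda(\ell+10A)(1+4/t)\le\Lambda(\ell+24A).$$
Adding $4kR\le\Lambda$ completes the proof. ∎

*Proof of Theorem 3.1.* By Lemma 3.2,
$$\tilde\phi_\mu(G)\ \ge\ \frac{Lt\operatorname{dens}(F)}{B(1+1/t)}\ \ge\ \Lambda\big(t\operatorname{dens}(F)-A\big). \tag{4}$$

For the upper bound, Lemmas 3.3 and 3.4 show that it suffices to find an orientation with $\ell(x)\le t\operatorname{dens}(F)+3A$ for every $x$ that violates $F$ on at most two blocks.

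First allow the weight of an edge to be split between its ends. By the max-flow min-cut theorem, the edges between solutions of $F$ can be split so that every solution receives at most $\operatorname{dens}(F)$. Charge every other edge of $\{0,1\}^h$ to an end that is not a solution. Applying this rule in each block gives load at most $t\operatorname{dens}(F)+2A$ at the points in question.

Now round as in [15]. While the properly split edges contain a cycle, shift weight around it, keeping all loads fixed, until one of its edges is no longer split. Then root the remaining forest and charge each of its edges to the child. This raises each load by at most $A$. ∎

## 4 PSPACE-Hardness

**Theorem 4.1.** *For every fixed $\varepsilon>0$, it is PSPACE-hard to distinguish, given an $n$-vertex graph $G$ and a number $T$, between*
$$\phi_\nu(G)\le T\qquad\text{and}\qquad\tilde\phi_\mu(G)\ge T+n^{1-\varepsilon}.$$

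The theorem follows from Theorem 3.1 and the next lemma.

**Lemma 4.2.** *From a quantified Boolean formula $\Psi$ one can compute in polynomial time a weighted formula $F$ and an integer $d_0$ such that $\operatorname{dens}(F)\ge d_0+1$ if $\Psi$ is true, and $\operatorname{dens}(F)\le d_0$ if $\Psi$ is false.*

*Proof of Theorem 4.1.* Apply Theorem 3.1 to this $F$ with $t=30A$, and let $T=\Lambda(td_0+28A)$. If $\Psi$ is false, then $\phi_\nu(G)\le T$. If $\Psi$ is true, then $\tilde\phi_\mu(G)\ge T+\Lambda A$. Choose $R\ge8k^2$ polynomially large with $R^{2\varepsilon}\ge k^2$. Then $\Lambda\ge n/k^2\ge n^{1-\varepsilon}$. ∎

### 4.1 Proof of Lemma 4.2

We use the interactive proof of Shamir [18], in the form given by Shen [19]. It works over any finite field $\mathbb F$. Its number of rounds and its degree bound $d$ are polynomial in $|\Psi|$ and do not depend on $\mathbb F$.

The verifier always holds a *claim* about the value of a polynomial at a point. The first claim is true if and only if $\Psi$ is true, and the last can be verified in polynomial time. In each round the prover sends a univariate polynomial of degree at most $d$. The verifier applies a polynomial-time check to it and draws a challenge from $\mathbb F$, which determines the next claim. He accepts if all checks pass and the last claim is true.

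In each round one message, determined by $\Psi$ and the earlier challenges, is called *correct*. The protocol has two properties.

- **(P1)** The correct message passes the check if and only if the current claim is true. It always makes the next claim true.
- **(P2)** Any other message makes the next claim true for at most $d$ challenges.

Take $|\mathbb F|=2^f$ and write messages and challenges in binary. After the last round, let the prover also send the values of all gates of a circuit that decides acceptance. A transcript is now a string of $N\ge3$ bits, each in a fixed *prover position* or *coin position*. A 3-CNF formula $\Gamma$ states that the gate values are right and that the circuit accepts.

Put $\eta=1/(2N)$. Since $N$ is polynomial in $|\Psi|$ and $f$, we can choose $f=O(\log|\Psi|)$ with $d/2^f\le\eta$.

**Values of prefixes.** A full transcript has value 1 if it satisfies $\Gamma$, and value 0 otherwise. For a shorter prefix $y$, put
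$$\operatorname{val}(y)=\lambda\sum_{\sigma\in\{0,1\}}\max\{\operatorname{val}(y\sigma)-\eta,\ 0\},$$
where $\lambda=1$ if the next position is a prover position, and $\lambda=1/2$ if it is a coin position. The prover's options are added rather than maximized. The deduction of $\eta$ keeps this sum bounded.

*Claim. All values are at most 1. If $\Psi$ is false, the empty prefix has value 0.*

We use backward induction over the prefixes $y$ that consist of whole rounds. The statement is that $y$ and all its extensions have value at most 1, and that $\operatorname{val}(y)=0$ if a check has failed or the current claim is false.

After the last round, at most one choice of gate values satisfies $\Gamma$, and none does if the verifier rejects. So the statement holds there.

For an earlier $y$, consider a message $g$. At a coin position the value is at most the average of the two values below it. So all values from $yg$ onwards are at most 1. If $g$ is not correct, (P2) gives $\operatorname{val}(yg)\le d/2^f\le\eta$, and $yg$ contributes nothing to its parent. Only the correct message $g^*$ can contribute. Hence $y$, and every prefix that ends strictly inside the message, has value at most $\operatorname{val}(yg^*)\le1$. If a check has failed in $y$, or if the current claim is false, then by (P1) a check has failed in $yg^*$. In that case $\operatorname{val}(yg^*)=0$, and so $\operatorname{val}(y)=0$. This proves the claim.

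**The formula.** The variables of $F$ are $y_j,y_j'$ for $j=1,\dots,N$, and two more, $r_0$ and $r_1$. Position $j$ is *played* if $y_j\ne y_j'$, and its bit is then $y_j$. The formula states that:

1. if position $j+1$ is played, so is position $j$;
2. no prover position has $y_j=y_j'=1$;
3. if $r_0=1$, position 1 is not played;
4. if $r_1=1$, position $N$ is played and $\Gamma(y_1,\dots,y_N)$ holds.

These conditions can be written with clauses of at most four literals. Give weight $1-\eta$ to the variables of prover positions, $(1-\eta)/2$ to those of coin positions, and 2 to $r_0$ and $r_1$. We scale the weights to integers at the end.

A solution with $r_0=r_1=0$ consists of a prefix of a transcript and a choice of $00$ or $11$ in each later coin position. We call it a *copy* of that prefix. Flipping $y_j$ or $y_j'$ changes whether position $j$ is played. The edges between solutions are therefore as follows.

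- A copy of a proper prefix $y$ is adjacent to one copy of $y0$ and one copy of $y1$.
- Seen from the other end, a copy of $y\sigma$ is adjacent to one copy of $y$ if $\sigma$ is in a prover position, and to two copies if it is in a coin position. In both cases these *upward* edges have total weight $1-\eta$.
- Each copy of the empty prefix, and each full transcript satisfying $\Gamma$, has a *pendant* neighbor with $r_0=1$ or $r_1=1$, respectively. The pendant neighbor has no other edge.

**If $\Psi$ is true,** let $Z$ consist of all copies of the prefixes in which the prover sends correct messages and correct gate values, together with their pendant neighbors. By (P1), all full transcripts in $Z$ satisfy $\Gamma$. Let $Q=2^{\#\text{coin positions}}$. For each length $0,\dots,N$ there are exactly $Q$ copies in $Z$. Hence
$$|Z|=(N+3)Q,\qquad a(Z)=N(1-\eta)Q+4Q=(N+3.5)Q.$$
The density is thus at least $1+1/(2N+6)$.

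**If $\Psi$ is false,** we split the edges so that every solution receives at most 1, which shows that the density is at most 1. Split each pendant edge equally. A copy of a nonempty prefix $y$ passes the amount $\max\{\operatorname{val}(y)-\eta,0\}$ along its upward edges, in equal parts, and keeps the rest of their weight. By the claim, this amount is at most $1-\eta$, so the split is valid.

By the definition of the values, each copy of $y$ receives exactly $\operatorname{val}(y)$ from below; for a full transcript this comes from its pendant edge. If $y$ is nonempty, the load of the copy is
$$\operatorname{val}(y)+(1-\eta)-\max\{\operatorname{val}(y)-\eta,0\}\le1.$$
A copy of the empty prefix receives 0 from below and 1 from its pendant edge.

Finally, multiply all weights by $4N$, which makes them integers, and put $d_0=4N$. The gap becomes $4N/(2N+6)\ge1$. ∎

### 4.2 Consequences

A *spectral formula* assigns to each graph $G$ a nonnegative symmetric matrix whose rows and columns are indexed by strings of polynomial length. Its entries must be binary fractions computable from $G$ and the two indices in polynomial time, with an oracle from PH. This covers the adjacency matrix used in [5]. It also covers the matrix of [14], once that is symmetrized and rounded.

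**Corollary 4.3.** *Fix $\varepsilon>0$ and assume $\mathrm{PH}\ne\mathrm{PSPACE}$.*

1. *For none of the four ratios is there a spectral formula whose largest eigenvalue is within $n^{1-\varepsilon}$ of that ratio on all graphs.*
2. *For $\beta\in\{\nu,\mu\}$, no deterministic truthful mechanism that takes $G$ and the bids as input, and runs in polynomial time with an oracle from PH, has $\beta$-frugality ratio at most $\phi_\beta(G)+n^{1-\varepsilon}$ on all graphs.*

*Proof.* We may assume $\varepsilon<1$. Use the instances of Theorem 4.1 for $\varepsilon/2$, with $n$ large.

For part 1, let the matrix $X$ have at most $2^s$ rows and largest eigenvalue $\alpha\le2n$. For even $j$ we have $\alpha^j\le\operatorname{tr}X^j\le2^s\alpha^j$. The trace is a sum of nonnegative products of entries. For polynomial $j$ it can therefore be approximated within a factor of 2 in PH, by Stockmeyer's approximate counting theorem [20], which holds relative to any oracle. Taking $j=2n^2(s+2)$ determines $\alpha$ up to an additive $o(1)$. This decides $\Psi$ in PH.

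For part 2, apply Lemma 3.2 and (4). If $\Psi$ is true, the mechanism pays at least $(T+n^{1-\varepsilon/2})B(1+1/t)$ on some canonical vector. If $\Psi$ is false, it pays at most $(T+n^{1-\varepsilon})B(1+1/t)$ on all of them. Guessing a canonical vector and running the mechanism decides $\Psi$ in PH. ∎

## 5 Unconditional Limits of the Spectral Approach

A *scaled VCG mechanism* fixes weights $w(v)>0$ that depend only on the graph. It selects a cover minimizing $\sum_v c(v)/w(v)$ and pays threshold bids. The eigenvector mechanisms of [5] and [14] for vertex cover have this form.

**Theorem 5.1.** *There is a constant $\delta>0$ such that each of the following holds for infinitely many graphs $G$.*

1. *Every scaled VCG mechanism has $\mu$-frugality ratio, and hence also $\nu$-frugality ratio, at least $n^\delta\phi_\nu(G)$.*
2. *For every set of at most $2^{n^\delta}$ cost vectors, some deterministic truthful mechanism pays at most $n^{-\delta}\tilde\phi_\mu(G)\,\nu(\mathbf c)$ on every positive multiple $\mathbf c$ of a vector in the set.*

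*Proof.* In both parts we use Theorem 3.1 with unit weights and $R=8k^2$.

*Part 1.* Let $h\ge4$, and let $F$ forbid having two ones and two zeros at the same time. Its solutions form two stars, centered at $0^h$ and $1^h$, so $\operatorname{dens}(F)<1$. With $t=28h$ we get $\phi_\nu(G)\le2t\Lambda$ and $n=h^{O(1)}$.

Fix the weights and write $\hat c(v)=c(v)/w(v)$. Define the *gain* of a clause probe at a canonical vector as its scaled cost minus the scaled cost of the tokens adjacent to it. The gain depends only on the tokens in the probe's block. Let $g^*$ be the largest gain over all clause probes and all canonical vectors, and fix the tokens of one block so that it is attained. In each other block choose $0^h$ or $1^h$ uniformly at random, with uniformly random tokens.

Let $\Sigma$ be the scaled cost of all tokens, and let $\hat W$ be the largest scaled cost of an independent set. Then $\hat W\ge\Sigma+g^*$. Let $u$ be a token in a random block, and let $v$ lie in the opposite side. We claim that every independent set $J\ni v$ has
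$$\hat c(J)\le\hat W-\hat c(u).$$

If no control in $J$ is adjacent to $u$, delete the vertices of cost 0 from $J$ and add $u$. The result is independent, which proves the claim in this case.

Otherwise $J$ contains a control adjacent to $u$ but not to $v$, which must be a clause probe $q$. Every link that is not adjacent to $q$ is adjacent to $v$, so $q$ is the only control in $J$. Moving the token from $u$ to $v$ yields another canonical vector, and raises the gain of $q$ by $\hat c(u)$. The present gain of $q$ is therefore at most $g^*-\hat c(u)$. So $\hat c(J)\le\Sigma+g^*-\hat c(u)$, and the claim follows.

By the claim, $v$ wins with any bid below $w(v)/w(u)$, and is paid at least that much. Since $w(v)/w(u)+w(u)/w(v)\ge2$, each variable of a random block contributes at least $L$ to the expected payment. By Lemma 3.2, the $\mu$-frugality ratio is at least
$$\frac{(t-1)hL}{B(1+1/t)}\ \ge\ \frac{th\Lambda}{2}\ \ge\ \frac h4\,\phi_\nu(G).$$

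*Part 2.* Let $F$ have one variable and no clauses. Then $\operatorname{dens}(F)=1/2$, so $\tilde\phi_\mu(G)\ge\Lambda(t/2-1)$, and $n=t^{O(1)}$.

Given at most $2^{\sqrt t}$ cost vectors, let $Y$ be the set of their strings $x(\mathbf c)$. These strings do not change under scaling. We orient the cube by the halving rule [16]. For an edge in direction $i$, consider the members of $Y$ that agree with its ends on the first $i-1$ coordinates. Charge the edge to the end whose $i$-th bit is less frequent among them, breaking ties arbitrarily.

Each edge charged to a point $x\in Y$ at least halves the number of members of $Y$ that agree with $x$ so far. Hence $\ell(x)\le\log_2|Y|\le\sqrt t$. By Lemma 3.4, the associated mechanism pays at most $\Lambda(\sqrt t+25)\nu(\mathbf c)$ on all the vectors in question. ∎

## 6 A Polynomial-Space Mechanism for All Graphs

**Theorem 6.1.** *Let $\beta\in\{\nu,\mu\}$ and $0<\varepsilon<1$. One can compute $\tilde\phi_\beta(G)$ up to an additive error $\varepsilon$ in space polynomial in $n$ and $1/\varepsilon$. There is also a deterministic truthful mechanism with $\beta$-frugality ratio at most $(2+\varepsilon)\tilde\phi_\beta(G)$ that runs in space polynomial in $n$, $1/\varepsilon$ and the length of the bids.*

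We use the following theorem of Young [22], as stated in [12]. Consider a system $Pz\le p$, $Cz\ge q$, $z\ge0$ with nonnegative coefficients. A parallel algorithm either correctly reports that it is infeasible, or finds $z\ge0$ with $Pz\le(1+\delta)p$ and $Cz\ge q$. Its work is polynomial, and its time is polynomial in $1/\delta$ and the logarithms of the dimensions. By [4], if the system has exponential size and its entries are computable in polynomial space, then so is each coordinate of the output.

*Proof.* We first solve the problem on a finite grid, and then average over shifted grids. Note that $\tilde\phi_\beta\ge1$: if the costs are a nonzero equilibrium, both benchmarks equal the cost of the cheapest cover.

**A finite program.** Let $1/\delta$ be a large integer and $\gamma=1+\delta$. Let $j$ be least with $\gamma^j\ge1/\delta$. Put $K=2j/\delta$ and $\Delta=\{1,\gamma,\dots,\gamma^K\}$.

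For each vertex $v$, each vector $\mathbf c_{-v}$ of other bids from $\Delta$, and each price $p\in\Delta$, take a variable $z(v,\mathbf c_{-v},p)\ge0$. For $\mathbf c\in\Delta^V$ put
$$x_v(\mathbf c)=\sum_{p\ge c(v)}z(v,\mathbf c_{-v},p),\qquad P_v(\mathbf c)=\sum_{p\ge c(v)}p\,z(v,\mathbf c_{-v},p).$$
Let $\mathcal D$ be the set of vectors that dominate a convex combination of indicator vectors of covers. The program $\mathrm{LP}(\phi)$ requires
$$\sum_vP_v(\mathbf c)\le\phi\,\beta(\mathbf c)\quad\text{and}\quad(x_v(\mathbf c))_{v\in V}\in\mathcal D\qquad\text{for all }\mathbf c\in\Delta^V.$$
By Cramer's rule, $\mathcal D$ is described by the inequalities $\sum_vw(v)x_v\ge\min_Sw(S)$, where $w\in\{0,\dots,n!\}^V$ and $S$ ranges over covers. So, with Lemma 2.3(4), Young's algorithm applies.

The program is feasible whenever $\phi>\tilde\phi_\beta$. To see this, take a mechanism with ratio at most $\phi$, and fix $v$ and $\mathbf c_{-v}$. Let $x(p)$ and $P(p)$ be the winning probability and the expected payment of $v$ when he bids $p\in\Delta$, and set both to 0 at $\gamma^{K+1}$. Take $z(v,\mathbf c_{-v},p)=x(p)-x(\gamma p)$. Truthfulness, or voluntary participation when $p=\gamma^K$, gives
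$$P(p)-P(\gamma p)\ge p\,\big(x(p)-x(\gamma p)\big).$$
Summing shows that $P_v(\mathbf c)$ is at most the actual payment to $v$.

Run the algorithm for $\phi=\delta,2\delta,\dots,n$, and keep the first solution found. Its parameter satisfies $\phi\le\tilde\phi_\beta+\delta$.

**Arbitrary bids.** For an integer $s$, let $\mathbf c^s$ be obtained by rounding the bids up to $\gamma^s\Delta$. Call $s$ *admissible* for $v$ if $\gamma^{s+j}\le\bar c_{-v}\le\gamma^{s+K}$. For such $s$, put $x_v^s(\mathbf c)=x_v(\gamma^{-s}\mathbf c^s)$ if $c(v)\le\gamma^{s+K}$, and $x_v^s(\mathbf c)=0$ otherwise. Define
$$X_v(\mathbf c)=\big[c(v)\le\gamma^{-j}\bar c_{-v}\big]+\frac1{K-2j}\sum_{s\text{ admissible for }v}x_v^s(\mathbf c).$$
This is a non-increasing step function of $c(v)$, with polynomially many steps.

We check that $X(\mathbf c)\in\mathcal D$. Let $c_1\ge c_2$ be the two highest bids. If $c_2\le\gamma^{-j}c_1$, then $X_v\ge1$ for all vertices but at most one. Otherwise at least $K-2j$ integers $s$ satisfy $\gamma^{s+j}\le c_2$ and $c_1\le\gamma^{s+K}$. Each of them is admissible for all vertices and has $x^s(\mathbf c)\in\mathcal D$.

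Now apply the linear expression (1) to each $X_v$ and sum over $v$. The first term of $X_v$ contributes at most $n\delta c_1\le n\delta\beta(\mathbf c)$ in total.

A shift $s$ contributes only if $\gamma^{s+j}\le c_1\le\gamma^{s+K}$, which leaves at most $K$ shifts. For each of them $\|\mathbf c^s-\mathbf c\|_1\le n\delta c_1$, and (1) applied to $x_v^s$ equals $\gamma^sP_v(\gamma^{-s}\mathbf c^s)$. By homogeneity of $\beta$ and Lemma 2.3, the sum of these quantities over $v$ is at most
$$(1+\delta)\phi\,\beta(\mathbf c^s)\le(1+\delta)(1+2n^3\delta)\,\phi\,\beta(\mathbf c).$$
As $K/(K-2j)=1/(1-\delta)$ and $\phi\le n$, the total is at most $(\phi+O(n^4\delta))\beta(\mathbf c)$.

Supersets of covers are covers, so the numbers $\min\{1,X_v\}$ are the marginals of a distribution on covers. With the payments (1) they define a randomized truthful mechanism. Since (1) is monotone in $x$, we get $\tilde\phi_\beta\le\phi+O(n^4\delta)$. For $\delta$ a small multiple of $\varepsilon/n^4$, the number $\phi$ is the required estimate.

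For the deterministic mechanism, hire $v$ if $X_v(\mathbf c)\ge1/2$, and pay threshold bids. The rule is monotone. It selects a cover because $X_u+X_v\ge1$ on every edge $uv$. Its allocation function is at most $2X_v$, so its payment is at most twice the total above. ∎

## 7 Conclusions and Open Problems

On locally sparse graphs the optimal frugality ratio is an eigenvalue [5]. On general graphs it is PSPACE-hard, for both standard benchmarks. The reason is that a benchmark can be small on an intricate, exponentially large family of cost vectors, and an optimal mechanism has to balance its payments across the whole family.

Three questions remain. First, for deterministic mechanisms we have PSPACE-hardness and a factor-$(2+\varepsilon)$ approximation in polynomial space, but not the exact complexity. Second, our hard instances have only an inverse-polynomial relative gap, so a constant-factor approximation may still lie in PH. By Theorem 5.1, it would need more than a fixed scaling of the bids. Third, it would be useful to know for which classes of graphs beyond the locally sparse ones an eigenvalue still gives the answer.

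## A Proof of Lemma 2.3

*Part 1.* This restates that the heaviest independent set containing $v$ has weight $W$.

*Part 2.* Let $J_1,\dots,J_r$ be independent sets of $\mathbf b$-weight $W$ whose union is $V$. Let $P_i$ and $U_i$ be the intersection and the union of the first $i$ of them. No vertex of $P_i$ has a neighbor in $U_i$, so $P_i\cup(J_{i+1}\cap U_i)$ is independent. Comparing it with $J_{i+1}$ gives
$$b(P_i\setminus J_{i+1})\le b(J_{i+1}\setminus U_i).$$
Hence $b(P_i)+b(U_i)$ is non-decreasing in $i$, and it starts at $2W$. Since $U_r=V$ and no vertex is isolated, $P_r=\emptyset$. So $b(V)\ge2W$.

*Part 3.* Let $\sigma=\|\mathbf c-\mathbf c'\|_1$. For an independent set $J$, the slack $W-c(J)$ changes by at most $\sigma$ when $\mathbf c$ is replaced by $\mathbf c'$. So does the cost $c(V)-W$ of the cheapest cover.

Write $\mathbf b=\mathbf c+\mathbf y$. Then $y(J)$ is at most the slack of $J$ for all $J$, and each $v$ lies in a set $J_v$ for which equality holds. Put $y'(v)=\max\{y(v)-\sigma,0\}$. For every $J$, either $y'(J)=0$ or $y'(J)\le y(J)-\sigma$. Thus $\mathbf y'$ respects all slacks for $\mathbf c'$, and each $J_v$ is within $(n+1)\sigma$ of being tight.

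Raise the coordinates of $\mathbf y'$ one at a time, as far as the slacks permit. The result defines an equilibrium for $\mathbf c'$, and differs from $\mathbf y$ by at most $(n+1)\sigma$ in each coordinate. The values of the two equilibria differ by at most $(n^2+n+1)\sigma\le2n^2\sigma$. The argument is symmetric in $\mathbf c$ and $\mathbf c'$, so the claim holds for the minimum and for the maximum.

*Part 4.* The equilibria form a union of faces of the polytope
$$\{\mathbf b\ge\mathbf c:\ b(J)\le W\text{ for all independent }J\}.$$
Both benchmarks are therefore attained at vertices of this polytope. Each vertex is determined by $n$ of its constraints, so the vertices can be enumerated and tested in polynomial space. ∎
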